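\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInp}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cp}{\textsf{copy}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}

\title{A Short Proof of Localization for Latent-Tree Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that two tree Ising models whose correlations agree to within $\epsilon$ on all pairs of their $n$ leaves have leaf distributions within $\frac32 n^2\epsilon$ in total variation, whether or not the trees are the same. This contains both parts of the localization theorem of \citet{CDDK}, whose bounds are $2n^2\epsilon$ for a common tree and $O(Dn^5\epsilon)$ for different trees of minimum diameter $D$. The proof consists of one coupling and one induction on the number of leaves. It also leads to polynomial-time algorithms that test identity with $\tilde O(n^4/\epsilon^2)$ samples and learn a model of unknown topology with $\tilde O(n^6/\epsilon^2)$ samples.
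\end{abstract}

\section{Introduction}\label{sec:intro}

A distribution on $n$ bits can be learned or tested from few samples only if it has some structure. For graphical models, structure is often exploited through \emph{localization}: two models that are far apart must already differ on a marginal of a few variables. When all variables are observed, such statements come from the factorization of the distribution \citep{DP}. In phylogenetics and other applications only the leaves of a tree are observed, and summing over the hidden nodes destroys the factorization.

For tree Ising models without external field, \citet{BK} showed that pairwise marginals still control the total variation (TV) distance, at a loss exponential in the number of observed nodes. \citet{CDDK} made the loss polynomial and based efficient learning and testing algorithms on it. Their proof first treats two models on one tree. It then transforms one tree into the other by a long sequence of local moves, tracking the quartets of leaves that each move affects. We have two goals:
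\begin{enumerate}
\item \textbf{(Localization):} Prove their theorem by a single short argument that treats equal and different trees alike.
\item \textbf{(Learning and Testing):} Recover their algorithmic results from the same argument.
\end{enumerate}

\subsection{Results}\label{sec:results}

Let $T=(V,E)$ be a tree with leaf set $L$, where $|L|=n\ge2$, and give each edge a weight $\theta_e\in[-1,1]$. The Ising model on $T$ assigns to $x\in\{-1,1\}^V$ the probability
\begin{equation}\label{eq:model}
\Pr[x]=\frac12\prod_{(u,v)\in E}\frac{1+\theta_{uv}x_ux_v}{2}.
\end{equation}
Equivalently, an arbitrary root receives a uniform spin, and each child $v$ agrees with its parent $u$ with probability $(1+\theta_{uv})/2$, independently over the edges. The law of $x_L$ is called a \emph{leaf distribution} on $L$. We write $\TV(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|$.

\begin{theorem}\label{thm:main}
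Let $\mu$ and $\nu$ be leaf distributions on the same $n$ leaves, defined by arbitrary trees and weights. If $|\E_\mu[x_ix_j]-\E_\nu[x_ix_j]|\le\epsilon$ for all leaves $i,j$, then
\[
\TV(\mu,\nu)\le 3\binom n2\epsilon\le\frac32n^2\epsilon .
\]
\end{theorem}

Theorem~1 of \citet{CDDK} gives $2n^2\epsilon$ when the trees coincide, and $O(Dn^5\epsilon)$ otherwise, where $D$ is the smaller of the two diameters. Theorem~\ref{thm:main} implies both. It also applies to any $k$ nodes shared by two tree models, with $k$ in place of $n$: attach a new leaf to each of these nodes by an edge of weight $1$, and observe only the new leaves. An extension of this kind was anticipated by \citet{CDDK}.

\begin{corollary}\label{cor:test}
Given samples from two leaf distributions $\mu,\nu$ on the same $n$ leaves, one can distinguish $\mu=\nu$ from $\TV(\mu,\nu)>\epsilon$ with probability $1-\delta$, in polynomial time, using $O(n^4\log(n/\delta)/\epsilon^2)$ samples.
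\end{corollary}

The earlier bound was $O(n^{10}D^2\log(n/\delta)/\epsilon^2)$. The induction behind Theorem~\ref{thm:main} can also be turned into a procedure for building a tree, which gives the second part of the next result.

\begin{theorem}\label{thm:alg}
There are polynomial-time algorithms that take $m$ samples from a leaf distribution $\mu$ and, with probability $1-\delta$, output a tree Ising model whose leaf distribution is within $\epsilon$ of $\mu$ in total variation, where:
\begin{itemize}
\item \textbf{Known topology:} $m=O(n^4\log(n/\delta)/\epsilon^2)$.
\item \textbf{Unknown topology:} $m=O(n^6\log(n/\delta)/\epsilon^2)$.
\end{itemize}
\end{theorem}

The first bound, and the linear program that achieves it, are due to \citet[Theorem~2]{CDDK}. Their bound for unknown topology is $O(n^{14}\log(n/\delta)/\epsilon^6)$. As in that work, we do not track numerical precision.

The proof of Theorem~\ref{thm:main} is in Sections~\ref{sec:ci} and~\ref{sec:proof}. It uses only the elementary facts listed in Section~\ref{sec:prelim}.

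\section{Technical Contributions -- Proof Sketch}

\subsection{Preliminaries}\label{sec:prelim}

We write $P_{uv}$ for the set of edges on the path between nodes $u$ and $v$, and $\mu_S$ for the marginal of $\mu$ on $S$. The \emph{pendant weight} of a leaf is the weight of its unique edge. The following facts are immediate from the root-to-leaf description of the model.

\begin{enumerate}
\item[(F1)] Every spin is uniform, and $\E[x_ux_v]=\prod_{e\in P_{uv}}\theta_e$ for all nodes $u,v$.
\item[(F2)] Given the spin of a node $v$, the spins in different components of $T-v$ are independent.
\item[(F3)] If $S\subseteq L$ and $|S|\ge2$, then $\mu_S$ is a leaf distribution, on the subtree spanned by $S$.
\item[(F4)] We may assume that all internal nodes have degree $3$. Indeed, the two edges at a node of degree $2$ can be merged by multiplying their weights, and a node of larger degree can be split using edges of weight $1$.
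\end{enumerate}

\subsection{Technical tools for Theorem~\ref{thm:main}}

\paragraph{Splitting at a leaf.}
Suppose that some leaf $a$ has pendant weight $\pm1$ in $\mu$. Then $x_a$ reveals the spin of an internal node, so the other leaves fall into two groups $A,B$ that are independent given $x_a$. This forces $\E_\mu[x_ix_j]=\E_\mu[x_ix_a]\,\E_\mu[x_jx_a]$ for $i\in A$ and $j\in B$, and $\nu$ satisfies the same identities approximately. Lemma~\ref{lem:ci} deduces that $A$ and $B$ are nearly independent given $x_a$ under $\nu$, however they are interleaved in its tree. We can then compare the models separately on $A\cup\{a\}$ and on $B\cup\{a\}$.

\paragraph{Creating such a leaf.}
Let $t$ be the larger absolute value of the two pendant weights of a leaf $a$. Each model is a mixture, with the same proportions $t$ and $1-t$, of a model in which the pendant weight of $a$ is divided by $t$ and a model in which $x_a$ is pure noise. In the first case we can split at $a$, and in the second we can delete $a$.

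\paragraph{Choosing the leaf.}
Dividing by $t$ magnifies the errors that involve $a$ by $1/t$, but this happens only with probability $t$. To record this, we allow the pair $i,j$ an error of $w_iw_j$, and we replace $w_a$ by $w_a/t$. We choose $a$ to have the largest pendant weight relative to $w_a$. With this choice the split costs at most $3w_iw_j$ for each pair that it separates, and a separated pair is never charged again in that branch of the recursion.

\section{Related Work}

The closest work is \citet{CDDK}, and we know of no other proof of a polynomial bound. That proof starts from the expansion of \citet{BK}, which writes the leaf distribution as a multilinear function of the pairwise correlations. It changes this function one correlation or one tree move at a time. The intermediate functions need not be probability distributions, and further inductions bound their $\ell_1$ norms and the effect of each move on quartets. Our proof uses no expansion, quartets or tree moves, and every object in it is a probability distribution. Recently, \citet{Fu} studied the different problem of computing the TV distance between two given latent-tree models with a common topology.

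The ingredients of Lemma~\ref{lem:ci} are classical. Generating spins by copying or refreshing along edges is the random-cluster representation on a tree; see \citet{EKPS}. Resampling the coordinates read by an exploration is a standard device for decision trees, as in \citet{OSSS}. The statement itself is in the spirit of the inequality of \citet{Newman}, which bounds the dependence among associated variables by their covariances.

Our learning algorithm belongs to the family of tree-metric methods. \citet{ABFPT} fit a tree metric in $\ell_\infty$ by measuring distances relative to a pivot leaf, and recursing on the components of an auxiliary graph goes back to \citet{ASSU}. For fully observed trees, \citet{BBK} fit a model to noisy correlations while losing only a constant factor in accuracy. Both they and \citet{CDDK} treat signs separately from magnitudes, as we do. The first polynomial-time algorithm for learning binary latent trees in total variation with unrestricted weights is due to \citet{CGG}.

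\section{Algorithm}\label{sec:algo}

This section and Section~\ref{sec:learn} concern Theorem~\ref{thm:alg} only. Let $\alpha_{ij}=\E_\mu[x_ix_j]$, and let $\hat\alpha_{ij}$ be the empirical mean of $x_ix_j$ over $m$ samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
|\hat\alpha_{ij}-\alpha_{ij}|\le\eta:=\sqrt{2\log(n^2/\delta)/m}\qquad\text{for all }i\ne j.
\end{equation}
Set $\gamma_{ij}=\max\{|\hat\alpha_{ij}|-\eta,\,0\}$. We first fit a tree with nonnegative weights to $\gamma$ and then restore the signs.

\paragraph{Known tree topology.}
Following \citet{CDDK}, use linear programming to find numbers $z_e\le0$ with
\[
\log\gamma_{ij}\le\sum_{e\in P_{ij}}z_e\le\log(\gamma_{ij}+2\eta)\qquad\text{for all }i\ne j,
\]
omitting the lower bound when $\gamma_{ij}=0$. Give edge $e$ the weight $\exp(z_e)$.

\paragraph{Unknown tree topology.}
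Run $\Fit(L,1)$, given as Algorithm~\ref{alg:fit}. There, a \emph{split of $S$ at scale $s$} is a partition $S=\{a\}\sqcup A\sqcup B$, with $A$ and $B$ nonempty, such that
\begin{equation}\label{eq:split}
|\gamma_{ij}-\gamma_{ia}\gamma_{ja}/s^2|\le4\eta\qquad\text{for all }i\in A,\ j\in B.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Fit(S,t)$}\label{alg:fit}
\KwInp{A set $S$ of at least two leaves and a number $t\in(0,1]$}
\If{$S=\{i,j\}$}{\Return{\rm a path from $i$ to $j$ with two edges, each of weight $\sqrt{\gamma_{ij}}$}}
Find a split $\{a\}\sqcup A\sqcup B$ of $S$ at the largest possible scale $s\in(0,t]$\;
Compute the trees $\Fit(A\cup\{a\},s)$ and $\Fit(B\cup\{a\},s)$\;
In both trees, divide the pendant weight of $a$ by $s$\;
Merge the two copies of $a$ into one hidden node, and attach a new leaf $a$ to it with weight $s$\;
\Return{\rm the resulting tree}
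\end{algorithm}

\paragraph{Signs.}
Find $\tau\in\{-1,1\}^L$ with $\tau_i\tau_j=\sgn\hat\alpha_{ij}$ whenever $\gamma_{ij}>0$, by propagating signs along a spanning forest of these pairs. For each leaf $i$, multiply its pendant weight by $\tau_i$.

\section{A Bound on the Distance from Conditional Independence}\label{sec:ci}

\begin{lemma}\label{lem:ci}
Let $\nu$ be a leaf distribution on $L$ with correlations $\beta_{ij}=\E_\nu[x_ix_j]$, and let $L=\{a\}\sqcup A\sqcup B$ be any partition. Define
$\tilde\nu(x)=\nu(x_a)\,\nu(x_A\mid x_a)\,\nu(x_B\mid x_a)$. Then
\[
\TV(\nu,\tilde\nu)\le\sum_{i\in A,\,j\in B}|\beta_{ij}-\beta_{ia}\beta_{ja}|.
\]
\end{lemma}

\begin{proof}
Root the tree at $a$ and draw $x_a$ uniformly. Independently, give each edge $e$ an instruction $\omega_e$, which is \cp{} with probability $|\theta_e|$ and otherwise a uniform sign. The lower endpoint of $e$ receives $\sgn(\theta_e)$ times its parent's spin if $\omega_e=\cp$, and receives $\omega_e$ otherwise. This generates the model. The spin $x_i(\omega)$ of a leaf $i$ is found by walking from $i$ towards $a$ and reading instructions, until the walk reads a sign or arrives at $a$.

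Let $R$ be the set of edges read by the walks from $A$. Take an independent copy $\omega'$ of $\omega$, and let $\omega^*$ equal $\omega'$ on $R$ and $\omega$ elsewhere. Conditioning on $x_a$, $R$ and $\omega|_R$ determines $x_A(\omega)$ and reveals nothing about $\omega'$ or the unread instructions of $\omega$. Under this conditioning, $\omega^*$ therefore still has the original law of $\omega$. Hence
\[
(x_a,x_A(\omega),x_B(\omega))\sim\nu
\qquad\text{and}\qquad
(x_a,x_A(\omega),x_B(\omega^*))\sim\tilde\nu .
\]

Suppose that $x_j(\omega)\ne x_j(\omega^*)$ for some $j\in B$. Then the walk from $j$ under $\omega$ reads an edge of $R$. Take the first such edge, let $v$ be its lower endpoint, and let $i\in A$ be a leaf whose walk reads it. Since $P_{iv}\subseteq R$ and $P_{jv}\cap R=\emptyset$, the node $v$ is the lowest common ancestor of $i$ and $j$. Moreover:
\begin{itemize}
\item All instructions of $\omega$ on $P_{ij}$ are \cp, because both walks reach $v$.
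\item Some instruction of $\omega$ or $\omega'$ on $P_{va}$ is not \cp. Otherwise $\omega$ and $\omega^*$ would agree on all of $P_{ja}$.
\end{itemize}
For a fixed pair $i,j$, the paths $P_{ij}$ and $P_{va}$ are disjoint. By (F1), the probability that both events occur is
\[
|\beta_{ij}|\Big(1-\prod_{e\in P_{va}}\theta_e^2\Big)=|\beta_{ij}-\beta_{ia}\beta_{ja}|.
\]
A union bound over $(i,j)\in A\times B$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Same and different topologies)}\label{sec:proof}

We prove a weighted statement. Theorem~\ref{thm:main} is the case $w_i=\sqrt\epsilon$, with $\epsilon=0$ obtained as a limit. Sums over $\{i,j\}$ range over unordered pairs of distinct leaves.

\begin{theorem}\label{thm:weighted}
Let $\mu,\nu$ be leaf distributions on $L$ with correlations $\alpha,\beta$. Suppose that positive numbers $(w_i)_{i\in L}$ satisfy $|\alpha_{ij}-\beta_{ij}|\le w_iw_j$ for all $i\ne j$. Then
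\[
\TV(\mu,\nu)\le3\sum_{\{i,j\}\subseteq L}w_iw_j .
\]
\end{theorem}

\begin{proof}
We use induction on $|L|$. If $L=\{i,j\}$, then $\TV(\mu,\nu)=|\alpha_{ij}-\beta_{ij}|/2$ and the claim holds. Let $|L|\ge3$, and assume by (F4) that the internal nodes of both trees have degree $3$.

Let $t_i$ be the larger of the absolute values of the pendant weights of $i$ in the two models. Choose a leaf $a$ that maximizes $t_a/w_a$, and put $t=t_a$. If $t=0$, then all pendant weights vanish and both distributions are uniform. So let $t>0$, and assume by symmetry that the pendant weight of $a$ in $\mu$ is $\pm t$.

\medskip
\emph{Step 1: Rescaling at $a$.}
Obtain $\mu^+$ and $\nu^+$ by dividing the pendant weight of $a$ by $t$ in each model. The new weights lie in $[-1,1]$. Formula \eqref{eq:model} is affine in each weight, and a pendant weight of $0$ makes $x_a$ uniform and independent of the other leaves. Thus $\mu=t\mu^++(1-t)(\mathrm{Unif}\otimes\mu_{L\setminus\{a\}})$, and likewise for $\nu$. It follows that
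\begin{equation}\label{eq:mix}
\TV(\mu,\nu)\le t\,\TV(\mu^+,\nu^+)+(1-t)\,\TV(\mu_{L\setminus\{a\}},\nu_{L\setminus\{a\}}).
\end{equation}
Set $w_a^+=w_a/t$, and $w_i^+=w_i$ for $i\ne a$. By (F1) and the choice of $a$, the correlations $\alpha^+,\beta^+$ of the new models satisfy
\begin{equation}\label{eq:plus}
|\alpha^+_{ij}-\beta^+_{ij}|\le w_i^+w_j^+\quad(i\ne j),
\qquad\qquad
|\alpha^+_{ia}|,\,|\beta^+_{ia}|\le t_i\le\frac{w_i}{w_a^+}\quad(i\ne a).
\end{equation}

\medskip
\emph{Step 2: Splitting at $a$.}
In $\mu^+$ the pendant weight of $a$ is $\pm1$, so $x_a$ equals the spin of its neighbor up to a fixed sign. Let $A$ and $B$ be the sets of leaves in the other two branches at that neighbor. Both are nonempty. By (F2), $x_A$ and $x_B$ are independent given $x_a$ under $\mu^+$. By (F1), $\alpha^+_{ij}=\alpha^+_{ia}\alpha^+_{ja}$ for $i\in A$ and $j\in B$. For such a pair, \eqref{eq:plus} gives
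\[
|\beta^+_{ij}-\beta^+_{ia}\beta^+_{ja}|
\le|\beta^+_{ij}-\alpha^+_{ij}|
+|\alpha^+_{ia}-\beta^+_{ia}|\,|\alpha^+_{ja}|
+|\beta^+_{ia}|\,|\alpha^+_{ja}-\beta^+_{ja}|
\le3w_iw_j .
\]
Let $\tilde\nu(x)=\nu^+(x_a)\,\nu^+(x_A\mid x_a)\,\nu^+(x_B\mid x_a)$. Lemma~\ref{lem:ci} yields
\begin{equation}\label{eq:cross}
\TV(\tilde\nu,\nu^+)\le3\sum_{i\in A,\,j\in B}w_iw_j .
\end{equation}
Under both $\mu^+$ and $\tilde\nu$, the spin $x_a$ is uniform and the conditional law of $(x_A,x_B)$ given $x_a$ is a product. Total variation is subadditive over products, so averaging over $x_a$ gives
\begin{equation}\label{eq:sides}
\TV(\mu^+,\tilde\nu)\le\TV(\mu^+_{A\cup\{a\}},\nu^+_{A\cup\{a\}})+\TV(\mu^+_{B\cup\{a\}},\nu^+_{B\cup\{a\}}).
\end{equation}

\medskip
\emph{Step 3: Induction.}
Each of $A\cup\{a\}$, $B\cup\{a\}$ and $L\setminus\{a\}$ has between $2$ and $|L|-1$ elements, so by (F3) the induction hypothesis applies to it. Apply it with weights $w^+$ to the two terms in \eqref{eq:sides}, and add \eqref{eq:cross}. Every pair of leaves is counted exactly once: it lies in $A\cup\{a\}$, lies in $B\cup\{a\}$, or joins $A$ to $B$. Hence
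\[
\TV(\mu^+,\nu^+)\le3\sum_{\{i,j\}\subseteq L}w_i^+w_j^+ .
\]
Now apply the hypothesis with weights $w$ to the last term of \eqref{eq:mix}. Since $tw_a^+=w_a$,
\[
\TV(\mu,\nu)\le3t\sum_{\{i,j\}\subseteq L}w_i^+w_j^+
+3(1-t)\sum_{\{i,j\}\subseteq L\setminus\{a\}}w_iw_j
=3\sum_{\{i,j\}\subseteq L}w_iw_j . \qedhere
\]
\end{proof}

\begin{remark}
The constant can be halved, so Theorem~\ref{thm:main} also holds with $\sum_x|\mu(x)-\nu(x)|$ on the left. In the proof of Lemma~\ref{lem:ci}, condition on which instructions of $\omega$ and $\omega'$ are \cp. This determines $R$ and the events in the union bound. The spins $x_j(\omega)$ and $x_j(\omega^*)$ are then either identical or independent uniform signs, so they differ with probability at most $1/2$.

We do not know whether the order $n^2\epsilon$ is optimal. Taking $n/2$ independent pairs of leaves, with correlation $1$ in one model and $1-\epsilon$ in the other, gives distance $1-(1-\epsilon/2)^{n/2}$. Thus no bound of order smaller than $n\epsilon$ is possible.
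\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Use \eqref{eq:est}, with $\delta/2$ in place of $\delta$, to estimate all correlations of both distributions to within $\eta=\epsilon/(6n^2)$. If $\mu=\nu$, then corresponding estimates differ by at most $2\eta$. If $\TV(\mu,\nu)>\epsilon$, then by Theorem~\ref{thm:main} the true correlations of some pair differ by more than $4\eta$, so their estimates differ by more than $2\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg} (Known and unknown topology)}\label{sec:learn}

Assume throughout that \eqref{eq:est} holds, so that $|\alpha_{ij}|-2\eta\le\gamma_{ij}\le|\alpha_{ij}|$.

\subsection{Reduction to nonnegative weights}

Let $\sigma_i$ be the product of the signs of the true weights on the path from a fixed node to $i$, with $\sgn0=1$. Then $\alpha_{ij}=\sigma_i\sigma_j|\alpha_{ij}|$. When $\gamma_{ij}>0$, the numbers $\hat\alpha_{ij}$ and $\alpha_{ij}$ have the same sign, so the equations for $\tau$ have the solution $\sigma$. When $\gamma_{ij}=0$, we have $|\alpha_{ij}|\le2\eta$. Hence every solution $\tau$ satisfies $|\tau_i\tau_j\gamma_{ij}-\alpha_{ij}|\le2\eta$ for all pairs.

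Suppose that the fitted nonnegative tree has correlations within $\rho$ of $\gamma$. After the signs are restored, its correlations are within $\rho+2\eta$ of $\alpha$. By Theorem~\ref{thm:main}, its leaf distribution $\nu$ satisfies
\begin{equation}\label{eq:final}
\TV(\mu,\nu)\le\tfrac32n^2(\rho+2\eta).
\end{equation}
It remains to bound $\rho$. The fitting step sees only $\gamma$, so we may replace the true weights by their absolute values and assume
\begin{equation}\label{eq:gamma}
\theta_e\ge0,\qquad \gamma_{ij}\ge0,\qquad \alpha_{ij}-2\eta\le\gamma_{ij}\le\alpha_{ij}.
\end{equation}

\subsection{Analysis of Algorithm~\ref{alg:fit}}

Take the true tree to have internal nodes of degree $3$. For $|S|\ge3$, let $T_S$ be its subtree spanned by $S$, with nodes of degree $2$ removed as in (F4), and let $p(S)$ be the largest pendant weight of $T_S$. For a pair, let $p(\{i,j\})=\sqrt{\alpha_{ij}}$. Deleting leaves can only decrease the remaining pendant weights, and a path between two leaves of $T_S$ contains two pendant edges. Therefore $p(S')\le p(S)$ whenever $S'\subseteq S$. In particular, $\gamma_{ij}\le\alpha_{ij}\le p(S)^2$ for distinct $i,j\in S$.

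\begin{lemma}\label{lem:fit}
If $t\in(0,1]$ and $t\ge p(S)$, then $\Fit(S,t)$ returns a tree with leaf set $S$, at least one hidden node, weights in $[0,1]$, and pendant weights at most $t$. Its correlations $\beta$ satisfy $|\beta_{ij}-\gamma_{ij}|\le4(|S|-2)\eta$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. The case $|S|=2$ holds because $\sqrt{\gamma_{ij}}\le p(S)\le t$.

Let $|S|\ge3$ and $p=p(S)$. We first show that a split exists at some positive scale in $[p,t]$. If $p=0$, then $\gamma$ vanishes on $S$ and the scale $t$ works. Otherwise, take a leaf $a$ of pendant weight $p$ in $T_S$, and let $A,B$ be the leaf sets of the other two branches at its neighbor. For $i\in A$ and $j\in B$, we have $\alpha_{ij}=\alpha_{ia}\alpha_{ja}/p^2$ and
\[
0\le\alpha_{ia}\alpha_{ja}-\gamma_{ia}\gamma_{ja}
=(\alpha_{ia}-\gamma_{ia})\alpha_{ja}+\gamma_{ia}(\alpha_{ja}-\gamma_{ja})\le4\eta p^2 .
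\]
So $\gamma_{ij}$ and $\gamma_{ia}\gamma_{ja}/p^2$ both lie in $[\alpha_{ij}-4\eta,\alpha_{ij}]$, which proves \eqref{eq:split} at scale $p$.

The scale of any split can be raised until it reaches $t$ or one of the numbers
\begin{equation}\label{eq:cand}
\sqrt{\gamma_{ia}\gamma_{ja}/(\gamma_{ij}-4\eta)}\qquad(\gamma_{ij}>4\eta).
\end{equation}
Hence the largest scale $s$ exists, and $s\ge p$. From now on, $a,A,B$ denote the split chosen by the algorithm.

By monotonicity of $p(\cdot)$, the induction hypothesis applies to both recursive calls. Their pendant weights are at most $s$, so the merged tree has weights in $[0,1]$ and pendant weights at most $s\le t$. Merging preserves the correlations inside $A\cup\{a\}$ and inside $B\cup\{a\}$. For $i\in A$ and $j\in B$, it gives $\beta_{ij}=\beta_{ia}\beta_{ja}/s^2$. Since $\beta_{ja}\le s^2$ and $\gamma_{ia}\le p^2\le s^2$, condition \eqref{eq:split} implies
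\begin{align*}
|\beta_{ij}-\gamma_{ij}|
&\le|\beta_{ia}-\gamma_{ia}|\frac{\beta_{ja}}{s^2}
+|\beta_{ja}-\gamma_{ja}|\frac{\gamma_{ia}}{s^2}+4\eta\\
&\le4(|A|-1)\eta+4(|B|-1)\eta+4\eta=4(|S|-2)\eta . \qedhere
\end{align*}
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:alg}}

\paragraph{Known topology.}
The linear program is feasible: by \eqref{eq:gamma}, we may take the logarithms of the true weights, after replacing each zero weight by $\min\{\eta,1\}$. Every solution has $\rho\le2\eta$. By \eqref{eq:final}, the error is at most $6n^2\eta$, which is at most $\epsilon$ for a suitable $m=O(n^4\log(n/\delta)/\epsilon^2)$.

\paragraph{Unknown topology.}
Lemma~\ref{lem:fit} gives $\rho\le4(n-2)\eta$. By \eqref{eq:final}, the error is at most $6n^3\eta$, which is at most $\epsilon$ for a suitable $m=O(n^6\log(n/\delta)/\epsilon^2)$.

The recursion performs $n-2$ splits. For each one, it suffices to try the scale $t$ and those of the $O(n^3)$ numbers \eqref{eq:cand} that lie in $(0,t]$. For given $s$ and $a$, a split exists exactly when the pairs violating the inequality in \eqref{eq:split} form a disconnected graph on $S\setminus\{a\}$, and then any component can serve as $A$. The running time is therefore polynomial. \qed

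\end{document}
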